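\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{proof}[1][Proof]{\noindent{\bf #1.}\ }{\hspace*{\fill}$\blacksquare$\par\medskip}

\begin{document}
\title{Impulsive deadbeat synchronization\\ via a geometric series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identical single-input linear agents, coupled by periodic impulses over a
fixed directed graph with a spanning tree, synchronize when the feedback gain
is the normalized deadbeat gain and the coupling strength exceeds an explicit
threshold. This theorem is due to Tuna. A simpler proof is given here, with
the same threshold. The powers of the period map are multiplied out and the
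synchronization error is summed over time. The threshold then appears as the
convergence condition of a geometric series, and no eigenvalue of the closed
loop has to be located.
\end{abstract}

\section{Introduction}\label{sec:intro}

Take two LC oscillators with unit inductance and capacitance, and join their
capacitors briefly through a small resistor every $T=\pi/2$ seconds. This is
the circuit that motivates \cite{tuna23}. Let $\xi\in\Real^2$ hold the
differences between the two voltages and between the two currents. From one
contact to the next $\xi$ makes a quarter turn. An impulsive contact of
strength $\mu$ (duration divided by resistance) then multiplies the voltage
difference by $w=e^{-2\mu}$. Over one period, therefore,
\[
\xi^{+}=(M+wE)\xi\,,\qquad
M=\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad
E=\begin{bmatrix}0&-1\\0&0\end{bmatrix}.
\]
Now multiply out $(M+wE)^k$. Since $M^2=0$, a product survives only if it
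never contains two consecutive factors $M$. Long products must thus contain
many factors $E$, and each of these brings along the small number $w$. The
purpose of this note is to show that this bookkeeping already proves the main
theorem of \cite{tuna23} in full.

Synchronization by impulses has been studied for chaotic systems by Yang and
Chua \cite{yang97} and for harmonic oscillators by Zhou et al.\
\cite{zhou12}; see \cite{han20} for a survey. In \cite{tuna23} Tuna treats
general single-input linear agents under a deadbeat gain, over a graph with a
spanning tree, and obtains an explicit coupling strength above which they
synchronize. His proof, the only one we know of, is spectral. It
triangularizes the Laplacian, passes to disagreement coordinates, and reduces
the period map to its diagonal blocks. It then confines the eigenvalues of
each block to the unit disc by a Henrici-type perturbation theorem
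\cite[Thm.~7.2.3]{golub96}, applied through a Schur decomposition. A related
finite-time result in discrete time \cite[Thm.~2]{tuna12} is also proved by
triangularization.

The proof below needs no disagreement coordinates, no block reduction and no
perturbation theorem. Its only spectral input is the decay rate of the
ordinary consensus equation. The expansion we use is a discrete form of the
Dyson--Phillips series \cite{phillips53}, and it is not new to
synchronization either: in \cite[Thm.~1]{tuna08} Tuna expands a transition
matrix in powers of the coupling matrix. There the agent dynamics are
orthogonal, and the coefficients are estimated at each fixed time by
orthogonality and a binomial count. Our agents may be unstable, and we sum
over all times instead, as in an $\ell^1$ small-gain argument. The sum then
factors, and the threshold of \cite{tuna23} can be read off.

\section{Problem statement}

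The network consists of $q\geq2$ agents with states $x_i\in\Real^n$ obeying
\begin{equation}\label{eqn:net}
\dot x_i=Ax_i+\mu\sum_{k=1}^{\infty}\delta(t-kT)\,BK
\sum_{j=1}^{q}\gamma_{ij}(x_j-x_i)\,,\qquad i=1,\ldots,q\,.
\end{equation}
Here $A\in\Real^{n\times n}$, $B\in\Real^{n\times1}$,
$K\in\Real^{1\times n}$, $\mu>0$, $T>0$ and $\gamma_{ij}\geq0$. The Laplacian
$\Gamma\in\Real^{q\times q}$ has off-diagonal entries $-\gamma_{ij}$ and
satisfies $\Gamma\one=0$, where $\one$ is the all-ones vector. We stack the
states into $x\in\Real^{qn}$. As in \cite{tuna23}, an impulse means the limit
of narrow pulses of unit area. A rectangular pulse of width $\varepsilon$
multiplies $x$ by $\exp(\varepsilon[I\otimes A]-\mu[\Gamma\otimes BK])$, so
that \eqref{eqn:net} stands for
\begin{equation}\label{eqn:jump}
\dot x=[I\otimes A]x\quad(t\neq kT)\,,\qquad
x(kT^+)=e^{-\mu[\Gamma\otimes BK]}x(kT^-)\,.
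\end{equation}

\noindent{\bf Standing assumptions.} The graph is fixed and has a spanning
tree. Equivalently \cite{bullo09}, the eigenvalues of $\Gamma$, listed with
multiplicity, can be ordered so that
$0=\lambda_1<\re\lambda_2\leq\cdots\leq\re\lambda_q$. In \cite{tuna23} the
pairs $(A,B)$ and $(e^{AT},B)$ are also taken to be controllable. This ensures
that a gain satisfying \eqref{eqn:deadbeat} below exists, and we have no other
use for it.

\medskip
Throughout we write
\[
M=(I-BK)e^{AT},\qquad E=BKe^{AT},\qquad W=e^{-\mu\Gamma}.
\]
The gain $K$ is the {\em normalized deadbeat gain} when
\begin{equation}\label{eqn:deadbeat}
M^n=0\,.
\end{equation}
The problem is to show that, for such a gain, the agents synchronize once
$\mu$ exceeds the bound found in \cite{tuna23}.

\section{Preliminaries}

Norms are Euclidean or induced Euclidean norms, so
$\|X\otimes Y\|=\|X\|\,\|Y\|$. For a pair $(i,j)$ we let $d=e_i-e_j$, the
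difference of two standard basis vectors of $\Real^q$. Thus $d^\top\one=0$ and
$x_i-x_j=[d^\top\otimes I]x$. We put $x[0]=x(0)$ and $x[k]=x(kT^+)$ for
$k\geq1$.

We need two short lemmas. The formula in the first is from \cite{tuna23}; the
second is a textbook fact about consensus.

\begin{lemma}\label{lem:period}
Under \eqref{eqn:deadbeat}, $x[k+1]=(I\otimes M+W\otimes E)\,x[k]$.
\end{lemma}

\begin{proof}
From $0=\det M=(1-KB)\det e^{AT}$ we get $KB=1$, and so $(BK)^2=BK$. Then
$[\Gamma\otimes BK]^p=\Gamma^p\otimes BK$ for $p\geq1$, and the exponential
series gives
\[
e^{-\mu[\Gamma\otimes BK]}=I\otimes(I-BK)+W\otimes BK\,.
\]
Multiply on the right by $I\otimes e^{AT}$, the flow of \eqref{eqn:jump}
between impulses.
\end{proof}

\begin{lemma}\label{lem:consensus}
There is a constant $C$ such that
$\|d^\top e^{-\Gamma t}\|\leq C(1+t)^q e^{-t\re\lambda_2}$ for all $t\geq0$.
\end{lemma}

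\begin{proof}
Each column of $e^{-\Gamma t}$ solves $\dot y=-\Gamma y$, and so is a finite
sum of modes $t^pe^{-\lambda_l t}v$ with $p<q$. The simple eigenvalue
$\lambda_1=0$ contributes only a constant multiple of $\one$, which $d^\top$
annihilates. Every other mode obeys a bound of the stated form.
\end{proof}

\begin{definition}
We call the network {\em synchronous} when every solution of \eqref{eqn:net}
has $\lim_{t\to\infty}\|x_i(t)-x_j(t)\|=0$ for each pair $(i,j)$.
\end{definition}

\section{Main result}

The following is Theorem~1 of \cite{tuna23}. Its bound is expressed through a
Schur form $N=Q^HMQ$ of $M$, with $Q$ unitary. All we use about $N$ is that
$\|N\|=\|M\|$.

\begin{theorem}\label{thm:main}
Let the standing assumptions and \eqref{eqn:deadbeat} hold. The
network~\eqref{eqn:net} is synchronous whenever
\begin{equation}\label{eqn:mu}
\mu>\frac{1}{\re\lambda_2}\,
\ln\left(\|BKe^{AT}\|\sum_{r=0}^{n-1}\|N\|^r\right).
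\end{equation}
\end{theorem}

The limiting case $\mu=\infty$, also from \cite{tuna23}, shows what to expect.
There $W$ has equal rows, so $d^\top W=0$, and Lemma~\ref{lem:period} gives
$x_i[k]-x_j[k]=M^k(x_i[0]-x_j[0])$, which vanishes at $k=n$. For finite $\mu$
the terms containing $W$ are still present, and we simply add them up.

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S=\sum_{r\geq0}\|M^r\|$. As $M^n=0$ and $\|M\|=\|N\|$, we have
$S\leq\sum_{r=0}^{n-1}\|N\|^r$. So \eqref{eqn:mu} implies
\[
\theta:=e^{-\mu\re\lambda_2}\,\|E\|\,S<1\,.
\]
By Lemma~\ref{lem:period}, $x[k]=(I\otimes M+W\otimes E)^kx[0]$. Multiply out
the power, and sort the terms by the number $m$ of factors $W\otimes E$ they
contain. This gives
\[
x_i[k]-x_j[k]=\sum_{m=0}^{k}\ \sum_{r_0+\cdots+r_m=k-m}
\big[d^\top W^m\otimes M^{r_0}EM^{r_1}\cdots EM^{r_m}\big]x[0]\,,
\]
where the $r_l$ are nonnegative integers. Now take norms and sum over
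$k\geq0$. Each tuple $(r_0,\ldots,r_m)$ occurs for exactly one $k$, so the
exponents range freely and each of them contributes a factor $S$. Using
Lemma~\ref{lem:consensus} at $t=m\mu$,
\begin{equation}\label{eqn:sum}
\begin{aligned}
\sum_{k\geq0}\|x_i[k]-x_j[k]\|
&\leq\|x[0]\|\sum_{m\geq0}\|d^\top W^m\|\,\|E\|^mS^{m+1}\\
&\leq CS\,\|x[0]\|\sum_{m\geq0}(1+m\mu)^q\,\theta^m<\infty\,.
\end{aligned}
\end{equation}
In particular $x_i[k]-x_j[k]\to0$. Finally,
$x_i(kT+s)-x_j(kT+s)=e^{As}(x_i[k]-x_j[k])$ for $0<s<T$, and $e^{As}$ is
bounded on this interval.
\end{proof}

This completes the proof of the main theorem. The same argument has two
by-products. The first confirms, with an explicit bound, the extension that
is suggested without proof at the end of \cite{tuna23}.

\begin{corollary}\label{cor:stable}
Keep the assumption on the graph, but allow any number of inputs, and replace
\eqref{eqn:deadbeat} by the conditions that $(BK)^2=BK$ and that $M$ has
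spectral radius less than one. Then the network is synchronous whenever
$e^{\mu\re\lambda_2}>\|E\|\sum_{r\geq0}\|M^r\|$.
\end{corollary}

\begin{proof}
The formula of Lemma~\ref{lem:period} needs only $(BK)^2=BK$. The sum $S$ is
finite, and $\theta<1$ by hypothesis. The estimate \eqref{eqn:sum} is
unchanged.
\end{proof}

The second gives a threshold that does not depend on the state coordinates.

\begin{corollary}\label{cor:poly}
In the single-input deadbeat setting of Theorem~\ref{thm:main}, write
$\det(zI-e^{AT})=z^n+a_1z^{n-1}+\cdots+a_n$ and $h=|a_1|+\cdots+|a_n|$. The
network is synchronous whenever $\mu>\ln h/\re\lambda_2$. This threshold never
exceeds the one in \eqref{eqn:mu}.
\end{corollary}

\begin{proof}
Note that $h\geq|\det e^{AT}|>0$. Let $G=Ke^{AT}$, so that $E=BG$ and
$e^{AT}=M+BG$. For $z\neq0$,
\[
\det(zI-e^{AT})=z^n\big(1-G(zI-M)^{-1}B\big)
=z^n-\sum_{r=0}^{n-1}(GM^rB)\,z^{n-1-r}.
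\]
Thus $h=\sum_{r\geq0}|GM^rB|$. Since $EM^rE=(GM^rB)E$, the factor
$\|E\|^mS^{m+1}$ in \eqref{eqn:sum} can be replaced by $\|E\|S^2h^{m-1}$ for
$m\geq1$. The series then converges if $e^{-\mu\re\lambda_2}h<1$. For the last
claim, $|GM^rB|\leq\|G\|\,\|B\|\,\|M\|^r=\|E\|\,\|N\|^r$.
\end{proof}

For the circuit of Section~\ref{sec:intro}, $\lambda_2=2$ and the
characteristic polynomial is $z^2+1$. Theorem~\ref{thm:main} asks for
$\mu>\frac12\ln2$, while Corollary~\ref{cor:poly} covers every $\mu>0$.

\section{Conclusion}

We have reproved the synchronization theorem of \cite{tuna23} by one expansion
and one estimate. The expansion also explains the form of the threshold. Each
occurrence of the coupling term shrinks the disagreement at the asymptotic
rate $e^{-\mu\re\lambda_2}$. That occurrence and the run of $M$'s following it
together amplify the disagreement by at most $\|E\|\sum_r\|M^r\|$.
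Condition~\eqref{eqn:mu} guarantees that the product of these two numbers is
less than one.

\end{document}
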